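# Certifying and enforcing learning curves, with applications to power laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a learning curve from its first values requires a hypothesis on its shape. We relate what such a hypothesis allows us to certify to what it costs a learner to satisfy it. The shape may be any closed convex cone of bounded nondecreasing sequences containing the constants. Learners use finitely many tags on an infinite input space, and may abstain at the price of an error. Given a horizon $T$, and up to a constant factor in its argument, exactly one of two things happens. Either a stopping rule that reads exact values of the curve always halts, at some level $k$, certifying that the gain up to level $T(k)$ is below any prescribed threshold. Or every learner can be modified to have the shape under all distributions, while recovering with $T(k)$ examples a fixed fraction of the gain over chance it had with $k$, up to a vanishing error.

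We then solve the case of positive mixtures of power laws. The first alternative holds if and only if $\sum_k \log k/\log T(k)$ diverges. When the series converges, the fraction recovered can be taken to be one. The worst-case price of this shape is therefore to replace $k$ examples by $\exp(k^{1+o(1)})$. If the shape is required only within a tolerance $\eta$, the price of matching a learner within $1/4$ is still $k^{\Theta(1/\eta)}$.

## 1. Introduction

Annotated data are expensive, and whoever trains a tagger would like to know when more of them will no longer pay. The usual procedure is to measure accuracy on growing portions of a corpus and to extrapolate. Vilares et al. (2017) develop this procedure for part-of-speech tagging. They assume that the learning curve is increasing, concave and bounded, and fit power laws $\alpha-an^{-b}$ to it from an initial sample, the *kernel*, onwards. A *proximity criterion* then halts training when the estimated remaining gain is below a threshold.

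Two questions underlie this programme. The first is how far ahead a hypothesis on the shape of the curve can justify such a decision. The second is whether the hypothesis can be made true. A learning curve depends on the learner as well as on the data, so one might design learners whose curves have the desired shape under every distribution.

We show that these questions have complementary answers, for every closed convex class of shapes and for learners that may abstain. The horizons up to which a shape certifies predictions are precisely the delays with which it cannot be imposed on all learners. One direction comes from problems in which nothing can be learned from $k$ examples and everything from $k+1$. The other says that this is the only obstruction, although a general learner may improve at infinitely many unknown levels and the shape must hold exactly.

For the shapes used in practice, the alternative is decided by a series. Under the hypothesis that the curve is a positive mixture of power laws, exact observations up to a stopping level $k$ can certify its behaviour up to $\exp(k\log^2k)$, and not up to $\exp(k\log^{2+\varepsilon}k)$. Every learner can be given that shape with the second delay, and some learner cannot be given it with the first.

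Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 proves the general duality. Section 5 applies it to power laws, first with exact and then with approximate hypotheses. Section 6 concludes.

## 2. The state of the art

### 2.1. Working on prediction

Stopping rules based on the flattening of a learning curve go back at least to Provost et al. (1999). Mohr and van Rijn (2021) discard learners using the fact that the last slope of a concave curve bounds its future gain. Viering and Loog (2023) survey the parametric models, and Hutter (2021) derives power laws for memorization of Zipfian data. A recent preprint (*How Much Is Left to Learn?*, 2027) quantifies the instability of extrapolating population ridge curves from inexact values.

Other methods inspect the examples themselves. Under distributional assumptions, they can estimate an accuracy that the available sample does not yet allow one to reach (Kong and Valiant, 2018). Our criteria, like those of Vilares et al., see only the curve.

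### 2.2. Working on shape

Real curves often fail to be monotonic or to show diminishing returns (Yan et al., 2025), although strong regularity has been proved for some maximum likelihood estimators (Sellke and Yin, 2025). Answering a question of Devroye et al. (1996), Pestov (2022) built a universally consistent classifier with monotonic curves.

The closest work to ours is that of Bousquet et al. (2022). They make any multiclass learner monotonic, efficiently and without abstention, at the cost of a constant factor in the sample size and a vanishing loss of accuracy. We borrow their scheme of validation on growing prefixes followed by a decreasing amount of deliberate error. They also point out the possible use of a tag that is always wrong.

### 2.3. Our contribution

We characterize the delays with which an arbitrary closed convex shape can be enforced, and identify them with the horizons at which its proximity criteria fail (Theorem 5). The construction rests on leave-one-out symmetrization, in the tradition of Haussler et al. (1994). It produces prescribed learning curves that ordinary mixtures of taggers need not give.

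We then obtain a necessary and sufficient series condition for a class of shapes that includes mixtures of power laws (Theorems 7 and 8). To our knowledge, neither the duality nor this condition was known. None of our proofs uses the convergence statements of Vilares et al.

## 3. The formal framework

Accuracies lie in $[0,1]$ and logarithms are natural. Intervals of levels consist of integers, and $c(\infty)$ is the limit of a sequence $c$. A *horizon* is a nondecreasing map $T:\mathbb N\to\mathbb N$ with $T(k)\ge k$. For $C\in\mathbb N$ we write $T_C(k):=T(Ck)$.

### 3.1. The mathematical support

We use two published inequalities. The first is due to Newman (1976). If $\lambda_1,\dots,\lambda_N\ge0$ are distinct and $p(u)=\sum_i a_ie^{-\lambda_iu}$ has real coefficients, then
$$\sup_{u\ge0}|p'(u)|\le 11\Big(\sum_i\lambda_i\Big)\sup_{u\ge0}|p(u)|. \tag{1}$$

The second is due to Hoeffding (1963). If $v$ is the mean of $s$ values drawn without replacement from a finite list in $[0,1]$ with mean $a$, then $\mathbb E e^{t(v-a)}\le e^{t^2/(8s)}$ for all real $t$. For $L$ such means, possibly dependent, Jensen's inequality then gives
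$$\mathbb E\max_{i\le L}|v_i-a_i|\le\sqrt{\log(2L)/(2s)}. \tag{2}$$

### 3.2. The working hypotheses

A hypothesis on shape is required to hold from some kernel size $\kappa$ onwards.

**Definition 1.** A *pattern* is a family $\Pi=(\Pi_\kappa)_{\kappa\ge3}$, where $\Pi_\kappa$ is a set of bounded nondecreasing real sequences on $[\kappa,\infty)$, such that:

- **(P1)** $\Pi_\kappa$ contains all constants and is closed under sums and multiplication by nonnegative numbers.
- **(P2)** If uniformly bounded members of $\Pi_\kappa$ converge pointwise, their limit restricted to $[\kappa+1,\infty)$ belongs to $\Pi_{\kappa+1}$.

In particular, a kernel can always be enlarged. The bounded nondecreasing concave sequences form a pattern. Our main examples are the following.

**Definition 2.** A *clock* is a positive, strictly increasing, unbounded sequence $(\lambda_n)_{n\ge3}$ such that $\lambda_n/n$ is nonincreasing. The set $\Pi^\lambda_\kappa$ consists of the sequences
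$$c(n)=\alpha-\int_{(0,\infty)}e^{-u\lambda_n}\,d\nu(u),\qquad n\ge\kappa,$$
where $\alpha\in\mathbb R$ and $\nu\ge0$ is a measure for which the integral is finite at $n=\kappa$. The *power pattern* is given by $\lambda_n=\log n$, and the *exponential pattern* by $\lambda_n=n$.

Property (P1) is clear. For (P2), uniform boundedness of the curves bounds both $\alpha$ and the masses of the measures $e^{-u\lambda_\kappa}d\nu$. Along a subsequence, $\alpha$ converges and these measures converge weakly on $[0,\infty]$. For $n>\kappa$, the function $e^{-u(\lambda_n-\lambda_\kappa)}$ is continuous there and vanishes at infinity. An atom of the limit at zero is absorbed into $\alpha$.

### 3.3. The notational support

We first formalize what a pattern certifies.

**Definition 3.** Fix $\kappa$ and a threshold $\tau>0$. A *proximity criterion* reads the values $c(\kappa),c(\kappa+1),\dots$ of an unknown $c\in\Pi_\kappa$ with values in $[0,1]$, and decides after each one, deterministically, whether to halt. It is *correct up to $T$* if for every such $c$ it halts at a finite level $k$ satisfying
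$$c(T(k))-c(k)\le\tau .$$
The pattern is *certifiable up to $T$* if a correct criterion exists for all $\kappa$ and $\tau$.

Now fix an infinite measurable space $X$ with measurable singletons, such as the set of words in context. Let $Y$ be a finite set of $K\ge2$ tags and put $Z:=X\times Y$.

**Definition 4.** A *rule on $n$ examples* is a measurable map $R:Z^n\times Z\to[0,1]$ with $\sum_yR(S;(x,y))\le1$. The value $R(S;(x,y))$ is the probability of giving the tag $y$ to $x$ after training on $S$. A *learner* $A$ consists of a rule for each $n$. Its *learning curve* under a distribution $P$ is
$$A_P(n):=\mathbb E\,A(z_1,\dots,z_n;z_{n+1}),$$
where the $z_i$ are independent with law $P$.

The missing probability is an abstention, which counts as an error. A tagger can abstain by returning a tag known to be impossible, such as a punctuation tag for a word. We shall see that this option is needed.

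**Definition 5.** Let $\rho\in(0,1]$. A pattern is *enforceable with delay $T$ and yield $\rho$* if for every learner $A$ there are a learner $B$, a kernel $\kappa$ and numbers $\varepsilon_k\to0$ such that, for all $P$ and $k$,
$$B_P|_{[\kappa,\infty)}\in\Pi_\kappa,\qquad B_P(T(k))\ge\frac1K+\rho\Big(A_P(k)-\frac1K\Big)-\varepsilon_k. \tag{3}$$

The yield is thus the fraction of the gain over chance that is recovered. The link between Definitions 3 and 5 is a curve that can be continued in a very different way from every level.

**Definition 6.** A *$\rho$-fan for $T$* consists of a kernel $\kappa$ and curves $c_0$ and $(c_k)_{k\ge\kappa}$ in $\Pi_\kappa$ such that
$$c_0(\infty)=0,\qquad c_k(\infty)=1,\qquad c_k=c_0\text{ on }[\kappa,k],\qquad\liminf_{k\to\infty}c_k(T(k))\ge\rho .$$

## 4. The abstract model

### 4.1. Certification

We start with a normalization. Suppose that $b_0,b_k\in\Pi_\kappa$ satisfy $b_k\le1$, $b_k=b_0$ on $[\kappa,k]$, and
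$$\beta:=b_0(\infty)<1,\qquad \liminf_k\frac{b_k(T(k))-\beta}{1-\beta}\ge\rho>0. \tag{4}$$
Then there is a $\rho$-fan for $T$. Indeed, put $\ell:=\rho(1-\beta)/2$ and $\ell_k:=b_k(\infty)-\beta$, so that $\ell\le\ell_k\le1-\beta$ for large $k$. The curves
$$c_0:=\frac{b_0-\beta}{\ell},\qquad c_k:=\frac{b_k-\beta}{\ell_k}+\Big(\frac1\ell-\frac1{\ell_k}\Big)(b_0-\beta)$$
belong to $\Pi_\kappa$ by (P1). They have the required properties because $b_0(T(k))\to\beta$. For the finitely many remaining indices, we reuse a later curve.

**Theorem 1.** *A pattern is certifiable up to $T$ if and only if it has no $\rho$-fan for $T$ with $\rho>0$.*

*Proof.* Consider the criterion that halts at the first $k$ for which every admissible curve matching the observations gains at most $\tau$ between $k$ and $T(k)$. It is correct provided that it always halts. If it never halts on $b_0$, there are matching curves $b_k\le1$ with $b_k(T(k))>b_0(k)+\tau$. Then (4) holds with $\rho=\tau$.

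Conversely, take a fan and enlarge its kernel so that $c_0(\kappa)\ge-1$ and $c_k(T(k))>\rho/2$ for all $k\ge\kappa$. The curves $(1+c_0)/2$ and $(1+c_k)/2$ take values in $[0,1]$. A criterion that halts on the former at level $k$ also halts there on $(1+c_k)/2$, whose gain up to $T(k)$ exceeds $\rho/4$. ∎

### 4.2. Enforcement

For a rule $R$ on $n$ examples and $w\in Z^{n+1}$, let $\overline R(w)$ be the average of $R(w_{\pi(1)},\dots,w_{\pi(n)};w_{\pi(n+1)})$ over all permutations $\pi$. This is the leave-one-out accuracy on the finite corpus $w$. Any nonnegative symmetric statistic below it can be realized exactly.

**Theorem 2.** *If $V$ is symmetric and measurable on $Z^{n+1}$ and $0\le V\le\overline R$, there is a rule on $n$ examples whose expected accuracy is $\mathbb E V$ under every $P$.*

*Proof.* Put $B(S;z):=R(S;z)\,V(S,z)/\overline R(S,z)$, with $0/0:=0$. Since $0\le B\le R$, this is a rule. The quotient is symmetric, so $\overline B=V$. Exchangeability gives $\mathbb EB=\mathbb E\overline B$. ∎

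To use this, we need rules that improve on every finite corpus, and not only on average over samples.

**Theorem 3.** *Let $A$ be a learner and let $j_0$ be large enough in terms of $K$. There are rules $R_j$, $j\ge j_0-1$, with $R_j$ reading only its first $2^{j+1}$ examples, and numbers $\zeta_j\to0$ depending only on $K$, with the following properties.*

1. *$R_{j_0-1}\equiv1/(4K)$, and $\overline R_{j-1}\le\overline R_j$ on $Z^{n+1}$ whenever $j\ge j_0$ and $n\ge3\cdot2^j$.*
2. *For $j\ge j_0$, the expected accuracy $M_j$ of $R_j$ under any $P$ satisfies*
$$M_j\ge\max\Big\{\frac1K,\ \max_{k\le2^j}A_P(k)\Big\}-\zeta_j .$$

*Proof.* Put $s:=2^j$. The candidates of stage $j$ are the uniform guess and the taggers trained by $A$ on the first $k$ examples, $1\le k\le s$. Let $H_j$ select the candidate with the best mean score on the next $s$ examples, breaking ties by index.

Fix $w\in Z^{n+1}$ with $n\ge3s$, order it at random, and condition on the first $s$ items. For a candidate $h$, let $a(h)$ be its mean score on all the remaining items and $v(h)$ its validation score. By (2), the maximum $\Delta$ of $|v(h)-a(h)|$ over the candidates has expectation at most
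$$d_j:=\sqrt{\log(2s+2)/(2s)}.$$
The selected candidate has $a(h)\ge\max_{h'}a(h')-2\Delta$. Given also the validation items, its expected score on the last item is
$$a(h)+\frac{s}{n+1-2s}\big(a(h)-v(h)\big)\ge a(h)-\Delta .$$
Therefore
$$\overline H_j(w)\ge\mathbb E\max_ha(h)-3d_j. \tag{5}$$
The tagger selected by $H_{j-1}$ depends only on the first $s$ items and is a candidate of stage $j$. So is the uniform guess. It follows that
$$\overline H_j\ge\max\{\overline H_{j-1},1/K\}-3d_j .$$

The sequence $(d_j)$ is summable. Put $\theta_j:=6K\sum_{i>j}d_i$, and take $j_0$ so that $\theta_j\le1/2$ and $3d_j\le1/(2K)$ for $j\ge j_0$. For these $j$ define $R_j:=(1-\theta_j)H_j$. Then $\overline H_j\ge1/(2K)$, so $\overline R_{j_0}\ge1/(4K)$. For $j>j_0$,
$$\overline R_j-\overline R_{j-1}=(1-\theta_j)(\overline H_j-\overline H_{j-1})+6Kd_j\overline H_{j-1}\ge-3d_j+3d_j=0 .$$
Finally, averaging (5) over $w\sim P^{n+1}$ proves the second property with $\zeta_j:=\theta_j+3d_j$. ∎

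### 4.3. Duality

The obstruction to enforcement is a sudden improvement that earlier data do not announce. We obtain one from polynomial interpolation, as in the secret sharing scheme of Shamir (1979).

**Theorem 4.** *There are a learner $A^\circ$ and finite sets of distributions $\mathcal P_{k,q}$, indexed by $k\ge0$ and primes $q>K$, with the following properties. For any learner $B$, let $b_{k,q}$ be the average of $B_P$ over $P\in\mathcal P_{k,q}$. Then:*

1. *$b_{0,q}\le1/K$, with equality if $B$ never abstains.*
2. *$|b_{k,q}(n)-b_{0,q}(n)|\le(k+1)^2/q$ for $n\le k$.*
3. *$A^\circ_P(k+1)\ge1-(k+1)^2/q$ for $k\ge1$ and $P\in\mathcal P_{k,q}$.*

*Proof.* Identify $Y$ with $\{0,\dots,K-1\}$, and embed in $X$ the countable set of triples $(q,t,s)$ with $t,s\in\mathbb F_q$. In all our distributions, $t$ and $y$ are independent and uniform. The set $\mathcal P_{0,q}$ has one element, in which $s$ is also independent and uniform. This gives the first property.

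For $k\ge1$, the set $\mathcal P_{k,q}$ has one element for each polynomial $p$ over $\mathbb F_q$ of degree at most $k$, defined by $s=p(t)+y$. Among at most $k+1$ examples, the values of $t$ are distinct except with probability at most $(k+1)^2/q$. When they are distinct, a uniform $p$ takes independent uniform values at them. Applying this to the training examples together with the test example gives the second property.

Given $n$ examples with the same $q$ and distinct $t_i$, the learner $A^\circ$ interpolates the points $(t_i,s_i-y_i)$ by a polynomial $\hat p$ of degree less than $n$. It tags $(q,t,s)$ with $s-\hat p(t)$ if this is a tag. In every other case it returns $0$. With $k+1$ distinct points it recovers $p$, which gives the third property. ∎

By a diagonal argument, along some sequence of primes all the $b_{k,q}$ converge pointwise. We call their limits $b_k$ the *limit curves* of $B$. They take values in $[0,1]$ and satisfy
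$$b_0\le1/K,\qquad b_k=b_0\text{ on }[1,k]. \tag{6}$$

**Theorem 5 (Duality).** *Let $\Pi$ be a pattern, $T$ a horizon and $\rho\in(0,1]$.*

1. *If $\Pi$ has a $\rho$-fan for $T$, it is enforceable with delay $T_6$ and yield $\rho$. The kernel can be chosen independently of $A$, and $B_P(\infty)\ge\sup_kA_P(k)$ for every $P$.*
2. *If $\Pi$ is enforceable with delay $T$ and yield $\rho$, it has a $\rho$-fan for $T_2$.*

*Consequently, exactly one of the following holds: $\Pi$ is certifiable up to $T_C$ for every $C$, or $\Pi$ is enforceable with positive yield and delay $T_C$ for some $C$.*

*Proof.* For the first statement, enlarge the kernel of the fan so that $c_0(\kappa)\ge-1/(4K)$. Put $k_j:=3\cdot2^j$ and apply Theorem 3 with $k_{j_0}\ge\kappa$. Fix $n\ge\kappa$. Let $J$ be the largest $j\ge j_0$ with $k_j<n$, or $j_0-1$ if there is none. On $Z^{n+1}$, write $D_j:=\overline R_j-\overline R_{j-1}$ and
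$$V:=\frac1{4K}+\sum_{j=j_0}^JD_j\,c_{k_j}(n)+\Big(1-\sum_{j=j_0}^JD_j\Big)c_0(n).$$
The coefficients of the curves are nonnegative and sum to one. Each curve is at least $c_0(\kappa)$, so $V\ge0$. Since $c_{k_j}\le1$ and $c_0\le0$, we also have $V\le\overline R_J$. Theorem 2 gives a rule with expected accuracy $\mathbb EV$. These rules define $B$ for $n\ge\kappa$, and the remaining ones are arbitrary.

Let $g_j:=M_j-M_{j-1}\ge0$. As $c_{k_j}(n)=c_0(n)$ whenever $k_j\ge n$, the learning curve of $B$ is
$$B_P(n)=\frac1{4K}+\sum_{j\ge j_0}g_j\,c_{k_j}(n)+\Big(1-\sum_{j\ge j_0}g_j\Big)c_0(n),\qquad n\ge\kappa. \tag{7}$$
The weights depend on $P$ but not on $n$. By (P1) and (P2), this curve restricts to a member of $\Pi_{\kappa+1}$. Dominated convergence gives $B_P(\infty)=\lim_jM_j\ge\sup_kA_P(k)$.

To check the delay, fix $\delta>0$. Choose $i\ge j_0$ such that $\zeta_j\le\delta$ and $c_{k_j}(T(k_j))\ge\rho-\delta$ for all $j\ge i$. Given $k$, choose $l$ with $k\le2^l<2k$, and put $n:=T(6k)\ge T(k_l)$. For all large $k$, independently of $P$, we have $l>i$ and:

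- $c_{k_j}(n)\ge1-\delta$ for $j\le i$, because these finitely many curves tend to one;
- $c_{k_j}(n)\ge\rho-\delta$ for $i<j\le l$, by monotonicity;
- every other curve in (7) has value at least $c_0(k)\ge-\delta$ at $n$.

Hence
$$B_P(n)\ge M_i+\rho(M_l-M_i)-\delta\ge\frac{1-\rho}K+\rho A_P(k)-2\delta ,$$
which proves (3) for $T_6$.

For the second statement, let $B$ satisfy (3) for $A^\circ$. By (P1) and (P2), its limit curves restrict to members of $\Pi_{\kappa+1}$. Theorem 4 and (3) give, for large $k$,
$$b_k(T(2k))\ge b_k(T(k+1))\ge\rho+\frac{1-\rho}{K}-\varepsilon_{k+1}.$$
By (6), $\beta:=b_0(\infty)\le1/K$, so the right-hand side is at least $\beta+\rho(1-\beta)-\varepsilon_{k+1}$. This is (4) for $T_2$.

The final alternative follows from both statements and Theorem 1. ∎

Abstention cannot be removed from the first statement. If $B$ never abstains, then $b_0\equiv1/K$, and a nondecreasing concave curve that agrees with a constant at two consecutive levels never rises again. So no such $B$ satisfies (3) for $A^\circ$ and a pattern of concave curves, whatever the delay. Our lower bounds apply to learners with or without abstention.

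## 5. The power family

We work with mixtures because a single power law is too rigid, even for one ambiguous word.

**Theorem 6.** *Fix one input and two tags, taken with probabilities $p$ and $1-p$. There are no learner $B$ and kernel $\kappa$ such that, for every $p\in[0,1]$, the curve of $B$ on $[\kappa,\infty)$ is $\max\{p,1-p\}-a_pn^{-b_p}$ with $a_p\ge0$ and $b_p>0$.*

*Proof.* The accuracies $f_0,f_1,f_2$ at levels $\kappa,2\kappa,4\kappa$ are polynomials in $p$. Their distances to the limit form a geometric progression, so
$$f_1^2-f_0f_2=\max\{p,1-p\}\,(2f_1-f_0-f_2).$$
The polynomial identities obtained on the two halves of $[0,1]$ both hold everywhere. Subtracting them gives $2f_1-f_0-f_2\equiv0$. This expression equals $a_p\kappa^{-b_p}(1-2^{-b_p})^2$, so $a_p=0$ and $f_0=\max\{p,1-p\}$, which is not a polynomial. ∎

### 5.1. Correctness

By Theorems 1 and 5, it remains to decide when fans exist.

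**Theorem 7.** *For a clock $\lambda$ and a horizon $T$, the following are equivalent:*

1. *$\sum_{k\ge3}\lambda_k/\lambda_{T(k)}<\infty$.*
2. *$\Pi^\lambda$ has a $1$-fan for $T$.*
3. *$\Pi^\lambda$ has a $\rho$-fan for $T$ with some $\rho>0$.*

*Proof.* Put $a_j:=2^j\lambda_{2^j}/\lambda_{T(2^j)}$. Since $\lambda_n\le\lambda_{2n}\le2\lambda_n$ and $T$ is nondecreasing, grouping terms in dyadic blocks shows that the first condition is equivalent to $\sum_ja_j<\infty$. The second condition trivially implies the third.

*The first condition implies the second.* Choose positive $s_j\to\infty$ with $\sum_js_ja_j<\infty$, and put
$$u_j:=\frac{s_j}{\lambda_{T(2^j)}},\qquad\Lambda_j:=\sum_{n=3}^{2^{j+1}}\lambda_n .$$
Then $\Lambda_ju_j\le4s_ja_j$. We discard finitely many $j$, so that $11\Lambda_ju_j\le1/2$.

Let $p$ lie in the span of the functions $e^{-u\lambda_n}$, $3\le n\le2^{j+1}$. By (1),
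$$|p(u)-p(u_j)|\le11\Lambda_ju_j\sup_{[0,\infty)}|p|\qquad(0\le u\le u_j).$$
It follows that $\sup_{[0,\infty)}|p|\le2\sup_{[u_j,\infty)}|p|$, and then that
$$|p(0)-p(u_j)|\le22\Lambda_ju_j\sup_{[u_j,\infty)}|p|.$$
The Hahn–Banach and Riesz theorems in $C_0([u_j,\infty))$ provide a signed measure $\sigma_j$ on $[u_j,\infty)$, of total variation at most $22\Lambda_ju_j$, such that
$$1-e^{-u_j\lambda_n}=\int e^{-u\lambda_n}\,d\sigma_j(u),\qquad3\le n\le2^{j+1}. \tag{8}$$
The measure $\nu:=\sum_j|\sigma_j|$ is finite and carried by $(0,\infty)$. For $2^j\le k<2^{j+1}$ define
$$c_0(n):=-\int e^{-u\lambda_n}d\nu,\qquad c_k(n):=1-e^{-u_j\lambda_n}-\int e^{-u\lambda_n}d(\nu+\sigma_j).$$
These curves belong to $\Pi^\lambda_3$ because $\nu+\sigma_j\ge0$. Their limits are $0$ and $1$, and they agree on $[3,k]$ by (8). Moreover,
$$c_k(T(k))\ge1-e^{-s_j}+2c_0(T(k))\longrightarrow1 .$$
Reusing a later curve for the first few indices completes the fan.

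*The third condition implies the first.* Write the curves of the fan as
$$c_0(n)=-\int e^{-u\lambda_n}d\nu_0,\qquad c_k(n)=1-\int e^{-u\lambda_n}d\nu_k .$$
Let $\mu:=\delta_0+\nu_0$, where $\delta_0$ is the unit mass at zero. We shall show that $\nu_k$ can move part of this mass away from zero only if $\nu_0$ has enough mass near the scale $1/(k\lambda_k)$.

Take $k=2^j$ large, so that in particular $\lambda_\kappa\le\lambda_k/4$. The function
$$F(x):=\int e^{-ux}d\mu-\int e^{-ux}d\nu_k$$
vanishes at $\lambda_\kappa,\dots,\lambda_k$. At $x=\lambda_\kappa$ both integrals equal $L:=1-c_0(\kappa)$. From $u^Ne^{-ut}\le N!/t^N$ we obtain
$$|F^{(N)}(x)|\le L\,N!\,(x-\lambda_\kappa)^{-N}\qquad(x>\lambda_\kappa).$$
The interval $I:=[3\lambda_k/4,\lambda_k]$ contains the $N:=k/4$ zeros $\lambda_n$ with $3k/4<n\le k$. The remainder formula for interpolation at these zeros gives
$$|F(x)|\le L\,(\lambda_k/4)^N(\lambda_k/2)^{-N}=L\,2^{-k/4}\qquad(x\in I). \tag{9}$$

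Put $m:=k/32$ and let $Q_m$ be the Chebyshev polynomial of the first kind of degree $m$. We use the Fejér polynomial
$$r(y):=\frac{1-Q_m(2y-1)}{2m^2(1-y)},\qquad r(\cos^2\varphi)=\frac{\sin^2m\varphi}{m^2\sin^2\varphi}.$$
It has degree $m-1$ and $r(1)=1$. On $[0,1]$ it satisfies $0\le r(y)\le\min\{1,\,1/(m^2(1-y))\}$. With $h:=\lambda_k/(8m)$, define
$$v(u):=m^2(1-e^{-uh}),\qquad G(u):=e^{-3u\lambda_k/4}\,r(e^{-uh})^2,\qquad H:=vG .$$

Both $G$ and $H$ are linear combinations of functions $e^{-ux}$ with $x\in I$. The polynomials $r^2$ and $m^2(1-y)r^2$ have all their roots in $[0,1]$. The sums of the absolute values of their coefficients are therefore their absolute values at $-1$, which are at most $36^m$ because $|Q_m(-3)|\le6^m$. Since $2^{-k/4}=256^{-m}$, inequality (9) yields
$$\Big|\int G\,d\mu-\int G\,d\nu_k\Big|\le L\,7^{-m},\qquad\Big|\int H\,d\mu-\int H\,d\nu_k\Big|\le L\,7^{-m}. \tag{10}$$

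We next show that the numbers $\gamma_j:=\int H\,d\mu$ are summable. Note that $H(0)=0$. For $u>0$ put $x_j:=um^2h=uk\lambda_k/256$. Then $\frac12\min\{x_j,m^2\}\le v(u)\le x_j$, and so
$$H(u)\le e^{-u\lambda_\kappa}\min\Big\{v(u),\frac1{v(u)}\Big\}\le e^{-u\lambda_\kappa}\Big(\min\Big\{x_j,\frac2{x_j}\Big\}+\frac2{m^2}\Big).$$
Both $x_j$ and $m$ at least double when $j$ increases by one. The sum over $j$ of the last parenthesis is thus bounded independently of $u$. Integrating gives $\sum_j\gamma_j<\infty$.

Finally, put $u_*:=\rho/(4\lambda_{T(k)})$. For large $k$ we have $c_k(T(k))\ge\rho/2$, whence
$$\nu_k((0,u_*])\le e^{\rho/4}\int e^{-u\lambda_{T(k)}}d\nu_k\le e^{\rho/4}(1-\rho/2)\le1-\rho/4 .$$
As $0\le G\le1$ and $\int G\,d\mu\ge G(0)=1$, it follows from (10) that $\int_{u>u_*}G\,d\nu_k\ge\rho/8$ for large $k$. Since $u_*h\le1$, for $u>u_*$ we have $v(u)\ge m^2u_*h/2=2^{-11}\rho a_j$. Using (10) once more,
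$$2^{-14}\rho^2a_j\le\int H\,d\nu_k\le\gamma_j+L\,7^{-m}.$$
The right-hand side is summable over $j$. ∎

For these patterns, recovering any positive fraction of the gain is as expensive as recovering all of it. The constant factors of Theorem 5 also disappear.

**Theorem 8 (Exact price).** *Associate to the pattern $\Pi^\lambda$ the series $\sum_k\lambda_k/\lambda_{T(k)}$, and to the concave pattern the series $\sum_k1/T(k)$.*

1. *If the series diverges, the pattern is certifiable up to $T$. It is not enforceable with delay $T$ for any positive yield.*
2. *If the series converges, the pattern is enforceable with delay $T$ and yield $1$. It is not certifiable up to $T$.*

*Proof.* We first prove the analogue of Theorem 7 for concave curves. In a fan,
$$c_k(T(k))\le T(k)\big(c_0(k)-c_0(k-1)\big)\qquad(k>\kappa).$$
The increments of $c_0$ are summable, so $\sum_k1/T(k)<\infty$. Conversely, convergence of this series and monotonicity of $T$ imply $k/T(k)\to0$. Take $c_0(n):=-\sum_{i>n}2/T(i)$, and continue it after level $k$ by
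$$c_k(n):=\min\{1,\ c_0(k)+2(n-k)/T(k)\}.$$
This is a $1$-fan of concave curves.

The claims on certification now follow from Theorem 1. Grouping terms in blocks of fixed length shows that convergence of each series is unaffected when the argument of $T$ is multiplied or divided by a constant. In the divergent case there is thus no fan for $T_2$, and Theorem 5 excludes enforcement.

In the convergent case, $T(k)/k\to\infty$. For clocks, this follows from $a_j\to0$ and the monotonicity of $\lambda_n/n$. Apply Theorem 5 to the horizon $T'(k):=\max\{k,T(\lceil k/6\rceil)\}$, whose series converges. Since $T'_6(k)=T(k)$ for large $k$, the result follows. ∎

The following table gives examples, with $\varepsilon>0$ and rounding understood.

| Pattern | Series | Certifiable up to | Enforceable with delay |
|---|---|---|---|
| Concave | $\sum 1/T(k)$ | $k\log k$ | $k\log^{1+\varepsilon}k$ |
| Exponential | $\sum k/T(k)$ | $k^2\log k$ | $k^2\log^{1+\varepsilon}k$ |
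| Power | $\sum\log k/\log T(k)$ | $\exp(k\log^2k)$ | $\exp(k\log^{2+\varepsilon}k)$ |

The first row measures what the working hypotheses of Vilares et al. can guarantee on their own. None of the three patterns certifies the distance to the final accuracy. Requiring smoothness or strict concavity does not help, since the fans built for the power pattern already have these properties.

### 5.2. Robustness

Exact observations and exact shapes are idealizations. When both are relaxed by a tolerance $\eta$, the horizon and the delay of the power pattern become polynomial, with exponents of the same order $1/\eta$. We call a curve *$\eta$-close* from $\kappa$ if it differs by at most $\eta$, throughout $[\kappa,\infty)$, from a member of the power pattern.

**Theorem 9.** *Let $0<\eta\le1/16$.*

1. *Suppose that a criterion for the power pattern reads each value with an arbitrary error of at most $\eta$. Let $\eta\le\tau\le1/4$ and $D\in\mathbb N$. A correct criterion up to $k^D$ exists if $D\le\tau/(8\eta)$, and does not exist if $D\ge4\tau/\eta$.*
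2. *For every learner $A$ there is a learner $B$, all of whose curves are $\eta$-close from level $3$, such that $T(k):=\lceil(6k)^{2/\eta}\rceil$ satisfies*
$$\inf_P\big(B_P(T(k))-A_P(k)\big)\ge-1/4\quad\text{for all large }k. \tag{11}$$
3. *If all the curves of $B$ are $\eta$-close from a common kernel, and (11) holds for $A^\circ$ and a horizon $T$, then $\liminf_k\log T(k)/\log k\ge1/(16\eta)$.*

*Proof.* Members of the power pattern are concave as functions of $\log n$. If $\hat c$ denotes the observations and $k=m^2$ with $m\ge\kappa$, this gives
$$c(k^D)-c(k)\le2(D-1)\big(\hat c(k)-\hat c(m)+2\eta\big).$$
The upper limit of the right-hand side is at most $8(D-1)\eta$. When $D\le\tau/(8\eta)$, it eventually falls below $\tau$, and we may halt at that point.

In the other direction, a correct criterion must halt at some level $k$ on observations that are all zero. Up to that level, they are compatible with $c(n)=1-n^{-\eta/\log k}$. If $D\ge4\tau/\eta$, then $c(k^D)-c(k)\ge1-e^{-4\tau}-\eta>\tau$. This proves the first statement.

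For the second, keep the notation $k_j$, $D_j$, $g_j$ of Theorem 5 and put $q_j(n):=1-n^{-\eta/\log k_j}$. Applying Theorem 2 to $1/(4K)+\sum_{k_j<n}D_jq_j(n)$ gives a learner with
$$B_P(n)=\frac1{4K}+\sum_{k_j<n}g_jq_j(n).$$
Extending the sum to all $j\ge j_0$ produces a member of the power pattern. It changes the value by at most $\eta$, because $q_j(n)\le\eta$ for $n\le k_j$. If $k\le2^l<2k$, then $T(k)>k_l$ and $q_j(T(k))\ge1-e^{-2}$ for $j\le l$. Hence $B_P(T(k))\ge A_P(k)-\zeta_l-e^{-2}$ for large $k$, which gives (11).

For the third, take the limit curves $b_0,b_k$ of $B$. By (P1), (P2) and a further diagonal argument, from a common kernel they lie within $\eta$ of members $c_0,c_k$ of the power pattern. Fix $\delta>0$ and a level $m$ with $c_0(\infty)-c_0(m)\le\delta$. For large $k$ and $n:=T(k+1)$, relations (6) and (11) and Theorem 4 give
$$c_k(k)-c_k(m)\le4\eta+\delta,\qquad c_k(n)-c_k(k)\ge\tfrac14-2\eta .$$
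Concavity in the logarithm of the level then implies
$$\tfrac14-2\eta\le(4\eta+\delta)\,\frac{\log n-\log k}{\log k-\log m}.$$
Letting $k\to\infty$ and then $\delta\to0$, we obtain $\liminf_k\log T(k+1)/\log k\ge\frac12+\frac1{16\eta}$. ∎

## 6. Conclusions

For closed convex patterns and learners that may abstain, the reach of a proximity criterion and the cost of making its hypothesis true are determined by the same object, a fan of curves. For concave curves and for mixtures of exponentials or of power laws, the existence of a fan is decided by a single series. The power pattern certifies predictions over an exponential horizon, and for the same reason it requires an exponential delay in the worst case. A tolerance of one tenth of a percentage point still leaves a delay of at least $k^{62}$ for large $k$.

These results concern expected accuracy and guarantees that are uniform over distributions. They do not contradict the good fits observed on particular corpora. They show that such fits must rest on properties of the data or on limitations of the learner, since no sample-efficient general modification of learners can guarantee them. Our construction averages over permutations and is not computationally efficient. Whether the same delays can be reached efficiently for every pattern remains open.
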